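# Worst-case accuracy of the Hessian approximations produced by the symmetric rank one update

Claude

*Autonomous unpublished manuscript*

Conn, Gould and Toint bounded the error in Symmetric Rank One approximations of a Lipschitz continuous Hessian. They assume that every update passes an angle test with tolerance $c$, and that the steps of a convergent iteration are uniformly linearly independent over windows of $m+1$ iterations. Their constant grows like $(1+2/c)^m$. This paper determines how far it can be lowered. An example with cyclic coordinate steps shows that, in dimension $n\ge3$, it is at least a fixed multiple of $c^{2-n}$. It is also proved to be at most $c^{-n}$ times a polynomial in $m$, for each fixed $c$. If the error is instead compared asymptotically with a slowly varying bound on the distance of the iterates from their limit, the best constant for cyclic coordinate steps is $n^\gamma$, up to logarithmic factors. The exponent $\gamma$ is determined exactly, and lies between $\log_2(1/c)$ and $\log_2(1+1/c)$. It also gives the exact order of growth of the matrices when the dimension is unrestricted.

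*Key words:* Quasi-Newton updates, symmetric rank one, error bounds, lower bounds.

## 1. Introduction

Quasi-Newton methods minimize a smooth function $f:\mathbb R^n\to\mathbb R$ with the help of symmetric matrices $B_k$, which are built from gradient differences and stand in for the Hessian $H(x)$. Given iterates $x_k$, let

$$s_k=x_{k+1}-x_k,\qquad y_k=\nabla f(x_{k+1})-\nabla f(x_k),\qquad r_k=y_k-B_ks_k. \tag{1}$$

The Symmetric Rank One (SR1) update is

$$B_{k+1}=B_k+\frac{r_kr_k^T}{r_k^Ts_k}, \tag{2}$$

and its denominator is usually protected by the test

$$|r_k^Ts_k|\ge c\,\|r_k\|\,\|s_k\|, \tag{3}$$

where $c\in(0,1)$ is fixed. Norms are Euclidean or spectral, and $\log$ is the natural logarithm.

The basic result on the accuracy of these matrices is due to Conn, Gould and Toint [4]. Suppose that $H$ has Lipschitz constant $L$, that $x_k\to x_*$, and that (3) always holds. Suppose also that any $m+1$ consecutive normalized steps include $n$ which form a matrix with smallest singular value at least $\sigma$. Then

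$$\|B_{k+m+1}-H(x_*)\|\le K\,\frac L\sigma\,\varepsilon_k,\qquad \varepsilon_k\overset{\rm def}=\max_{k\le j\le k+m+1}\|x_j-x_*\|, \tag{4}$$

with

$$K=\sqrt n\left(\frac2c\Big(\frac2c+1\Big)^m+1\right). \tag{5}$$

The authors of [4] warn that this value may be very pessimistic, and the constants seen in their experiments are small. It is therefore natural to ask whether the exponential factor belongs to the update or only to the proof.

We show that an exponential factor is unavoidable, and we identify it. Let $K(n,m,c)$ be the least constant for which (4) always holds. We prove that, for $m\ge n\ge3$,

$$\frac{c^{2-n}}{7L_0}\le K(n,m,c)\le 2\cdot4^\gamma\sqrt n\,(m+1)^\beta\,c^{-n-5}, \tag{6}$$

where $L_0$ is an absolute constant, and $\beta$ and $\gamma$ depend only on $c$. In particular, $K(n,m,c)^{1/n}\to1/c$ when $n\to\infty$ and $\log m=o(n)$. Thus the correct base is $1/c$, and the correct exponent is the dimension rather than the length of the window. The lower bound is reached infinitely often in a single run, with coordinate steps and a strongly convex objective.

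The answer is different for slow convergence. Suppose that $\|x_k-x_*\|\le\omega_k$, where $\omega_k$ decreases to zero and $\omega_{k+1}/\omega_k\to1$. For steps that cycle through the coordinate directions, we show that the worst value of

$$\limsup_{k\to\infty}\frac{\|B_k-H(x_*)\|}{L\,\omega_k} \tag{7}$$

lies between multiples of $n^\gamma$ and $(n\log n)^\gamma$, the multiples depending only on $c$. The exponent $\gamma$ is defined by a scalar inequality. It equals one if and only if $c\ge1/\sqrt2$, and it is $\log_2(1/c)+O(c)$ for small $c$. As a by-product, we find that the worst growth of the matrices in $k$ iterations, over all dimensions, is of exact order $k^\gamma$.

Section 2 states the assumptions and discusses earlier work. Section 3 contains the upper bounds, and Section 4 the examples that give the lower bounds.

## 2. The algorithmic model and known estimates

We work in the model of [4], which leaves the choice of steps open. It therefore covers line search methods, trust region methods and partitioned updating.

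**Algorithm 1.** A point $x_0$ and a symmetric matrix $B_0$ are given. For $k=0,1,\dots$, do the following.

*Step 1.* Choose $s_k\ne0$ and set $x_{k+1}=x_k+s_k$.

*Step 2.* Compute $y_k$ and $r_k$ from (1).

*Step 3.* If $r_k=0$, set $B_{k+1}=B_k$. Otherwise use (2).

In both cases of Step 3, the secant equation $B_{k+1}s_k=y_k$ holds. We write $u_k=s_k/\|s_k\|$. Our assumptions are those of [4, Theorem 2], where $c$, $L$ and $\sigma$ are called $c_1$, $c_2$ and $c_3$.

(AS.1) $f$ is twice continuously differentiable, and $\|H(x)-H(x')\|\le L\|x-x'\|$ for all $x,x'$.

(AS.2) The test (3) holds at every iteration.

(AS.3) The iterates converge to a point $x_*$.

(AS.4) There are $m\ge n$, $\sigma>0$ and $k_0$ with the following property. For every $k\ge k_0$, some indices $k\le k_1<\dots<k_n\le k+m$ give

$$\sigma_{\min}(S_k)\ge\sigma,\qquad S_k\overset{\rm def}=(u_{k_1},\dots,u_{k_n}). \tag{8}$$

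Precisely, $K(n,m,c)$ is the least $K$ such that (4) holds for all $k\ge k_0$ in every run satisfying (AS.1)–(AS.4).

On a quadratic, $n$ well-defined updates along independent steps recover the Hessian, as shown by Fiacco and McCormick [5]. The estimate (4) is a perturbed form of this fact. Arguillère [1] extended it to arbitrary convergent sequences of symmetric matrices, with a constant that again grows like $(1+2/c)^m$. Khalfan, Byrd and Schnabel [7] and Byrd, Khalfan and Schnabel [2] obtained multi-step superlinear convergence of the iterates without (AS.4), assuming among other things that the matrices remain bounded. Ye, Lin, Chang and Zhang [13] obtained explicit rates for a modified method, in which a correction keeps the error semidefinite. We know of no published improvement of the exponential dependence on $m$ under (AS.1)–(AS.4), and of no lower bound showing that an exponential factor is needed.

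We shall use the familiar relation between SR1 and Gaussian elimination. Call a unit vector $u$ *admissible* for a symmetric matrix $E$ if $|u^TEu|\ge c\|Eu\|>0$, and then write

$$E/u\overset{\rm def}=E-\frac{Euu^TE}{u^TEu}. \tag{9}$$

Suppose that $y_k=As_k$ with $A$ symmetric, and that $r_k\neq0$. Then (3) says that $u_k$ is admissible for $B_k-A$, and (2) says that $B_{k+1}-A=(B_k-A)/u_k$.

Our problem is thus related to the study of growth factors, which goes back to Wilkinson [12]; see Shah and Urschel [10] for recent results. The classical pivoting rules bound individual multipliers, whereas admissibility bounds the Euclidean norm of a column of multipliers. The joint use of trace and determinant below recalls the analysis of the BFGS update by Byrd and Nocedal [3], although here it is applied to an indefinite error matrix.

## 3. Upper bounds on the error

We begin by defining the exponent. Let

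$$\Lambda(\mu)\overset{\rm def}=\frac{c^2(1+\mu)}{c^2+\mu}=1-\frac{(1-c^2)\mu}{c^2+\mu},\qquad 0<\mu<1, \tag{10}$$

so that $c^2<\Lambda(\mu)<1$. Let $p$ be the largest number in $(0,1]$ such that

$$\mu^p+\Lambda(\mu)^p\ge1\quad\text{for all }\mu\in(0,1), \tag{11}$$

and set $\gamma=1/p$.

**Lemma 1.** *The number $p$ exists, and*

$$\log_2(1/c)\le\gamma\le\log_2(1+1/c). \tag{12}$$

*Moreover, $\gamma=1$ if and only if $c^2\ge1/2$. If $c^2<1/2$, then equality holds in (11) at some $\mu_*\in(0,1)$.*

**Proof.** The set of exponents satisfying (11) is closed in $(0,1]$. Let $g=\log_2(1+1/c)>1$. Write $\mu=(1+t)^{-g}$ with $t>0$, and put $\lambda=(1+1/t)^{-g}$, so that $\mu^{1/g}+\lambda^{1/g}=1$. Since $(1+\tau t)(1+\tau/t)\ge(1+\tau)^2$ for $\tau\ge0$, the Cauchy–Schwarz inequality gives

$$\Big(\frac1\mu-1\Big)\Big(\frac1\lambda-1\Big)=g^2\int_0^1(1+\tau t)^{g-1}d\tau\int_0^1(1+\tau/t)^{g-1}d\tau\ge(2^g-1)^2=\frac1{c^2}.$$

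On the other hand,

$$\Big(\frac1\mu-1\Big)\Big(\frac1{\Lambda(\mu)}-1\Big)=\frac{(1-\mu)(1-c^2)}{(1+\mu)c^2}<\frac1{c^2}.$$

Hence $\Lambda(\mu)>\lambda$, and the exponent $1/g$ satisfies (11). This proves existence and the upper bound in (12). As $\Lambda(c)=c$, we also have $2c^p\ge1$, which is the lower bound. The criterion for $\gamma=1$ follows from

$$\mu+\Lambda(\mu)-1=\frac{\mu(\mu+2c^2-1)}{c^2+\mu}.$$

If $p<1$, take exponents $p_i\in(p,1)$ decreasing to $p$, and points $\mu_i$ at which (11) fails for $p_i$. Then $\mu_i^{p_1}+\Lambda(\mu_i)<1$. This implies $\mu_i^{p_1}<\mu_i/c^2$ and $\mu_i<1-c^2$, so the $\mu_i$ stay in a compact subset of $(0,1)$. Any limit point gives equality in (11). □

We measure matrices by sums of concave functions of their singular values $\sigma_i(\cdot)$. Let $h(x)=\gamma x^p$ for $0\le x\le1$, and $h(x)=\gamma+\log x$ for $x\ge1$. For $0<q\le p$ and $1\le t<\infty$, define

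$$P_q(E)=\sum_{i=1}^n\sigma_i(E)^q,\qquad Q_t(E)=\sum_{i=1}^n h(\min[\sigma_i(E),t]). \tag{13}$$

Rotfel'd's inequality [9, 11] states that, if $\phi$ is concave and nondecreasing on $[0,\infty)$ with $\phi(0)=0$, then all square matrices $E,N$ of the same order satisfy

$$\sum_i\phi(\sigma_i(E+N))\le\sum_i\phi(\sigma_i(E))+\sum_i\phi(\sigma_i(N)). \tag{14}$$

Thus $P_q$ and $Q_t$ are subadditive.

The next lemma is the basis of all our upper bounds. Its proof compares an arbitrary elimination with one that merges two eigenvalues of opposite sign into a single eigenvalue.

**Lemma 2.** *Let $u$ be admissible for $E$, and let $a=u^TEu$. Then, for $0<q\le p$,*

$$P_q(E/u)\le P_q(E)-(1-q/p)|a|^q. \tag{15}$$

*Furthermore, for $t\ge1$,*

$$Q_t(E/u)\le Q_t(E)-\begin{cases}h(c^2t/2)&\text{if }|a|\ge t\ge2/c^2,\\0&\text{otherwise.}\end{cases} \tag{16}$$

**Proof.** Changing the sign of $E$ if necessary, we assume that $a>0$. Adding a small positive multiple of $I$ to $E$ preserves admissibility and increases $a$. By continuity, we may therefore assume that $E$ is nonsingular.

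In an orthonormal basis beginning with $u$, the matrix $E/u$ is the direct sum of a zero and the Schur complement of $a$ in $E$. This complement has determinant $\det E/a$. It has as many negative eigenvalues as $E$, and one positive eigenvalue fewer. Since $E-E/u$ is positive semidefinite of rank one, the eigenvalues of $E$ and $E/u$ interlace (see [6] for these facts). Denote them by $\alpha_i,-\beta_j$ and $\alpha_i',-\beta_j'$, respectively. Then

$$0=\alpha_1'<\alpha_1\le\alpha_2'\le\alpha_2\le\cdots,\qquad 0<\beta_1\le\beta_1'\le\beta_2\le\beta_2'\le\cdots.$$

Let $X=\bigcup_i[\alpha_i',\alpha_i]$ and $Y=\bigcup_j[\beta_j,\beta_j']$. (These sets describe Krein's spectral shift function for the pair.) Write $|Z|$ for the length of a set $Z\subset[0,\infty)$, and put $\ell(Z)=\int_Z dx/x$. Comparing traces and determinants, we obtain

$$|X|+|Y|=\frac{\|Eu\|^2}a\le\frac a{c^2},\qquad a=\delta\exp\big(\ell(X\cap[\delta,\infty))-\ell(Y)\big) \tag{17}$$

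for any $\delta\in(0,\alpha_1]$.

We treat both assertions together. For (15), let $\chi(x)=x^q$ and $t=\infty$. For (16), let $\chi=h$. In either case, $\psi(x)=x\chi'(x)$ is concave and nondecreasing. With $X_1=X\cap[0,t]$ and $Y_1=Y\cap[0,t]$, the decrease to be estimated is

$$D=\int_{X_1}\psi(x)\frac{dx}x-\int_{Y_1}\psi(x)\frac{dx}x.$$

We first replace $X_1$ by an interval. Take $0<\delta\le\min[\alpha_1,t]$ and define

$$\mu=\delta\exp\ell(X\cap[\delta,t])\le t,\qquad R=\exp\ell(X\setminus X_1)\ge1.$$

Among subsets of $[\delta,\infty)$ with a given $\ell$-measure, the leftmost interval minimizes the $\ell$-integral of any nondecreasing function. We apply this to the functions $\psi$ and $x$, and argue in the same way on $[t,\infty)$. This gives

$$\int_{X_1}\psi(x)\frac{dx}x\ge\chi(\mu),\qquad |X_1|\ge\mu,\qquad |X\setminus X_1|\ge t(R-1). \tag{18}$$

When $t=\infty$, we have $R=1$ and read $t(R-1)$ as zero.

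We next replace $Y_1$. If $|Y_1|=0$, put $\lambda=\nu=\mu$. Otherwise define $0<\lambda<\nu$ by

$$\nu-\lambda=|Y_1|,\qquad\log(\nu/\lambda)=\ell(Y_1).$$

For finite $t$, comparison with the rightmost interval $[t\lambda/\nu,t]$ gives $\nu-\lambda\le t(1-\lambda/\nu)$. Hence $\nu\le t$ in all cases.

If $\lambda<\nu$, let $\pi$ be the affine function that agrees with $\psi$ at $\lambda$ and $\nu$. By concavity, $\psi-\pi$ is nonnegative on $[\lambda,\nu]$ and nonpositive elsewhere. Its $\ell$-integral over $Y_1$ is thus at most that over $[\lambda,\nu]$. The $\ell$-integrals of $\pi$ over these two sets are equal. Therefore $\int_{Y_1}\psi(x)\,dx/x\le\chi(\nu)-\chi(\lambda)$, which also holds when $\lambda=\nu$.

Put $b=\lambda\mu/\nu$, and note that $b\le\mu$. Using (17) and (18), we have now shown that

$$D\ge\chi(\mu)+\chi(\lambda)-\chi(\nu), \tag{19}$$

$$a\le bR,\qquad \mu+\nu-\lambda+t(R-1)\le a/c^2. \tag{20}$$

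We claim that

$$\nu^p\le\lambda^p+\mu^p. \tag{21}$$

This is clear if $\mu\ge\nu$, so let $\mu<\nu$. If $t\le b/c^2$, then $\nu^2\le\nu t\le\lambda\mu/c^2$. Since $c^{-p}\le2$, this yields $\nu^p\le2(\lambda\mu)^{p/2}$, and (21) follows. If $t>b/c^2$, then (20) gives $\mu+\nu-\lambda\le b/c^2$. This is equivalent to $\lambda/\nu\ge\Lambda(\mu/\nu)$, and (21) follows from (11).

Consider now (15), for which $R=1$ and $a\le b$. If $\mu\ge\nu$, then (19) gives

$$D\ge b^q+(\mu^q-\nu^q)(1-\lambda^q/\nu^q)\ge b^q.$$

If $\mu<\nu$, then $b\le\min[\lambda,\mu]$. The expression $\lambda^q+\mu^q-(\lambda^p+\mu^p)^{q/p}$ is nondecreasing in each of $\lambda$ and $\mu$. Hence (19) and (21) give

$$D\ge(2-2^{q/p})b^q\ge(1-q/p)b^q.$$

This proves (15).

Finally, consider (16). The function $y\mapsto h(y^\gamma)$ is increasing and concave, and vanishes at zero, so it is subadditive. Thus $D\ge0$, by (19) and (21). If $a\ge t\ge2/c^2$, then (20) implies $t(a/b-1)\le a/c^2$, whence

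$$t/b\le t/a+1/c^2\le2/c^2.$$

Therefore $\mu\ge b\ge c^2t/2\ge1$. Since $\psi\le1$, we conclude from (19) that

$$D\ge h(\mu)-\log(\nu/\lambda)=h(b)\ge h(c^2t/2).\qquad\square$$

We now return to Algorithm 1. For a fixed symmetric matrix $A$, put

$$E_k=B_k-A,\qquad e_k=\frac{y_k-As_k}{\|s_k\|},\qquad a_k=\frac{r_k^Ts_k}{\|s_k\|^2}. \tag{22}$$

Then (1)–(3) give

$$\frac{r_k}{\|s_k\|}=e_k-E_ku_k,\qquad E_{k+1}u_k=e_k,\qquad\|B_{k+1}-B_k\|\le\frac{|a_k|}{c^2}. \tag{23}$$

**Lemma 3.** *Assume that (AS.2) holds. Then, for $0<q\le p$ and $t\ge1$,*

$$P_q(E_{k+1})\le P_q(E_k)+4\|e_k\|^q-(1-q/p)|a_k|^q, \tag{24}$$

$$Q_t(E_{k+1})\le Q_t(E_k)+4h(\|e_k\|). \tag{25}$$

*If $|a_k|\ge t\ge2/c^2$, then $h(c^2t/2)$ may be subtracted from the right-hand side of (25).*

**Proof.** There is nothing to prove if $r_k=0$. Otherwise choose a symmetric $N$ of rank at most two with $Nu_k=e_k$ and $\|N\|=\|e_k\|$. A scaled reflection on the span of $u_k$ and $e_k$, extended by zero, has these properties. Then $y_k=(A+N)s_k$, so $u_k$ is admissible for $E_k-N$, and

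$$E_{k+1}-N=(E_k-N)/u_k,\qquad u_k^T(E_k-N)u_k=-a_k.$$

We apply Lemma 2, and use (14) once to subtract $N$ and once to add it back. □

**Corollary 4.** *Assume that (AS.1) and (AS.2) hold. Then, in any dimension and for all $k\ge1$,*

$$\|B_k-B_0\|\le(4k)^\gamma\sup_x\|H(x)-B_0\|. \tag{26}$$

**Proof.** Take $A=B_0$ and $q=p$, and sum (24). The result follows from $\|E_k\|^p\le P_p(E_k)$ and

$$e_j=\int_0^1\big(H(x_j+\tau s_j)-A\big)u_j\,d\tau.\qquad\square \tag{27}$$

Estimating each update separately would give a factor $(1+1/c)^k$ here. By (12), $k^\gamma$ is at most $(1+1/c)^{\log_2k}$.

Our next lemma replaces Lemma 1 of [4]. Its bound must not depend on the matrix at the start of the window, which is why the bounded quantities $Q_t$ are needed. Define

$$\beta=1+\gamma+\log(2/c^2). \tag{28}$$

**Lemma 5.** *Assume that (AS.2) holds, that $M\ge2$, and that $\|e_j\|\le\eta$ for $k\le j<k+M$. Then, whatever the matrix $B_k$,*

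$$\|E_{k+M}u_i\|\le2\cdot4^\gamma c^{-n-5}M^\beta\eta\qquad(k\le i<k+M). \tag{29}$$

**Proof.** It suffices to consider $\eta>0$. Multiplying $f$, $A$ and all the $B_j$ by one positive constant, we may assume that $4M\eta^p=1$. In particular, $\eta\le1$.

Let $t_l=2c^{-l-2}$, and define counters $l_j$ as follows, starting from $l_k=0$. Iteration $j$ is called *large* if $|a_j|\ge t_{l_j}$. We set $l_{j+1}=l_j+1$ if it is large, and $l_{j+1}=l_j$ otherwise. We first bound the number $N=l_{k+M}$ of large iterations.

The quantity

$$\frac{Q_t(E)}{h(t)}=\sum_{\iota=1}^n\min\Big[1,\frac{h(\sigma_\iota(E))}{h(t)}\Big]$$

lies in $[0,n]$ and is nonincreasing in $t$. Let $V_j$ be its value for $E=E_j$ and $t=t_{l_j}$. Since $4h(\eta)/h(t)\le4\eta^p=1/M$, Lemma 3 gives $V_{j+1}\le V_j+1/M$. At a large iteration with $l_j=l$, we may subtract from this bound

$$\frac{h(c^{-l})}{h(t_l)}=1-\frac{\log(2/c^2)}{\gamma+l\log(1/c)+\log(2/c^2)}\ge1-\frac{\log(2/c^2)}{(l+3)\log(1/c)},$$

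where we used (12). Summing over the window, we obtain

$$N\le n+1+\frac{\log(2/c^2)}{\log(1/c)}\sum_{l=0}^{N-1}\frac1{l+3}.$$

The last sum is at most $\log(1+N/2)\le\log M$, because $N\le M$. Therefore

$$c^{-N}\le c^{-n-1}M^{\log(2/c^2)}. \tag{30}$$

Now fix $i$, and let $w_j=E_ju_i$ for $j>i$. By (23), $\|w_{i+1}\|\le1$. If iteration $j$ is not large, then (23) also gives

$$\|w_{j+1}\|\le\|w_j\|+2c^{-l_j-4}. \tag{31}$$

If it is large, we use (2), (23) and the symmetry of $E_j$ to write

$$w_{j+1}=z+\frac{e_j^Tu_i}{r_j^Tu_j}\,r_j,\qquad z\overset{\rm def}=w_j-\frac{u_j^Tw_j}{r_j^Tu_j}\,r_j.$$

The vector $z$ is orthogonal to $u_j$. By (3), its distance from the line spanned by $r_j$ is thus at least $c\|z\|$. That distance is also at most $\|w_j\|$. Hence

$$\|w_{j+1}\|\le(\|w_j\|+1)/c. \tag{32}$$

By (31) and (32), $c^{l_j}\|w_j\|$ increases by at most $2c^{-4}$ in each iteration. Thus $\|w_{k+M}\|\le2Mc^{-N-4}$. We obtain (29) from (30) and the normalization $1=(4M)^\gamma\eta$. □

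The upper bound in (6) follows at once.

**Theorem 6.** *Assume that (AS.1)–(AS.4) hold. Then, for all $k\ge k_0$,*

$$\|B_{k+m+1}-H(x_*)\|\le2\cdot4^\gamma\sqrt n\,(m+1)^\beta c^{-n-5}\,\frac L\sigma\,\varepsilon_k. \tag{33}$$

**Proof.** Take $A=H(x_*)$ and $M=m+1$. By (27) and (AS.1), $\|e_j\|\le L\varepsilon_k$ for $k\le j\le k+m$. Lemma 5 then bounds each of the $n$ columns of $E_{k+M}S_k$, and $\|E_{k+M}\|\le\|E_{k+M}S_k\|/\sigma$. □

For slowly converging iterates, the exponential factor disappears in the limit. Note that the condition number of $S_k$ is always at most $\sqrt n/\sigma$.

**Theorem 7.** *Assume that (AS.1)–(AS.4) hold, and that the condition numbers of the $S_k$ are at most $\kappa$. Assume also that $\|x_k-x_*\|\le\omega_k$, where $\omega_k>0$ and $\omega_{k+1}/\omega_k\to1$. Then, with $M=m+1$,*

$$\limsup_{k\to\infty}\frac{\|B_k-H(x_*)\|}{\omega_k}\le\kappa L\,\big[150M\log(55M)\big]^\gamma. \tag{34}$$

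**Proof.** Take $A=H(x_*)$, $\theta\in(0,1)$ and $q=(1-\theta)p$. For $k\ge k_0$, put $\eta=L\varepsilon_k$ and $\Sigma=\sum_{j=k}^{k+m}|a_j|^q$. Summing (24) gives

$$P_q(E_{k+M})+\theta\Sigma\le P_q(E_k)+4M\eta^q. \tag{35}$$

Let $\Pi_j$ be the diagonal matrix whose $i$th diagonal entry is one if $k_i<j$, and zero otherwise. The second relation in (23) implies that

$$E_{k+M}=(e_{k_1},\dots,e_{k_n})S_k^{-1}+\sum_{j=k}^{k+m}(B_{j+1}-B_j)S_k\Pi_jS_k^{-1}.$$

Since $\|S_k\|\ge1$, the first term is a sum of $n$ matrices of rank at most one and norm at most $\kappa\eta$. The term with index $j$ has rank at most one and norm at most $\kappa|a_j|/c^2$. As $c^{-2q}\le4$, we deduce from (14) that

$$P_q(E_{k+M})\le\kappa^q(M\eta^q+4\Sigma). \tag{36}$$

Eliminating $\Sigma$ between (35) and (36), we find that

$$\Big(1+\frac\theta{4\kappa^q}\Big)P_q(E_{k+M})\le P_q(E_k)+5M(L\varepsilon_k)^q.$$

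We divide by $\omega_k^q$, and use $\omega_{k+M}/\omega_k\to1$ and $\limsup\varepsilon_k/\omega_k\le1$. The resulting recurrence for $P_q(E_k)/\omega_k^q$ is eventually a contraction, and it gives

$$\limsup_{k\to\infty}P_q(E_k)/\omega_k^q\le20M\kappa^qL^q/\theta.$$

The left-hand side of (34) is therefore at most $\kappa L(20M/\theta)^{1/q}$.

Finally, let $\tau=\log(20M)$ and $\theta=1/(1+\tau)$. Then $1/q=\gamma(1+1/\tau)$ and $(20M/\theta)^{1/\tau}\le\exp(2)$. Since $20\exp(2)<150$ and $1+\tau\le\log(55M)$, this proves (34). □

## 4. Some extremal examples

We now show that little room is left in Theorem 6, Theorem 7 and Corollary 4. Throughout, $v_1,\dots,v_n$ are the coordinate vectors, $\bar c=\sqrt{1-c^2}$, and $B_0=I$.

By (23), the matrices depend only on the directions $u_k$ and the vectors $e_k$. We may thus choose these first and construct the objective afterwards. The following lemma, proved in the appendix, does this with $A=I$.

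**Lemma 8.** *There is an absolute constant $L_0$ with the following property. Let unit vectors $u_k$ and vectors $e_k$ be given for $k\ge0$. Let the indices be divided into consecutive, finite, nonempty stages $J_0,J_1,\dots$. Suppose that positive numbers $\delta_i$ and symmetric matrices $G_i$ satisfy*

$$\delta_0\le1/L_0,\qquad\delta_{i+1}\le\delta_i/5,\qquad\|G_i\|\le\delta_i.$$

*Suppose also that $\|e_k\|\le\delta_i$ for all $k\in J_i$, and that $e_k=G_iu_k$ for all $k\in J_i$ except possibly the last.*

*Then there is a strongly convex $f$ satisfying (AS.1) with $L=L_0$, with minimizer $x_*=0$ and $H(0)=I$. There are also iterates $x_k$ such that*

$$s_k=\|s_k\|u_k\neq0,\qquad y_k=s_k+\|s_k\|e_k,\qquad\tfrac23\delta_i\le\|x_k\|\le\tfrac43\delta_i\quad(k\in J_i). \tag{37}$$

### 4.1. A linearly convergent sequence with an exponentially large error

In our first example, one secant equation contains a very small error. Each of the next $n-2$ updates multiplies this error by exactly $1/c$.

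**Theorem 9.** *Let $m\ge n\ge3$ and $c\in(0,1)$. There is a run of Algorithm 1 on a strongly convex function that satisfies (AS.1)–(AS.4) with $L=L_0$, $\sigma=1$ and $k_0=0$, and has the following properties. Its directions are coordinate vectors and repeat with period $m$. For all $k$, $r_k\ne0$ and $\|x_{k+1}-x_*\|\le\frac25\|x_k-x_*\|$. For infinitely many $k$,*

$$\|B_{k+m+1}-H(x_*)\|\ge\tfrac17\,c^{2-n}\,\varepsilon_k. \tag{38}$$

**Proof.** Let $d=n-1$ and $w_d=v_1$. For $j=d,d-1,\dots,2$, define

$$z_j=cv_j+\bar cw_j,\qquad w_{j-1}=cw_j-\bar cv_j.$$

By induction, $w_j$ is a unit vector in the span of $v_1,v_{j+1},\dots,v_d$, and $w_j^Tv_1=c^{d-j}$. The pair $z_j,w_{j-1}$ is a rotation of the orthonormal pair $v_j,w_j$, so

$$z_jz_j^T+w_{j-1}w_{j-1}^T=v_jv_j^T+w_jw_j^T.$$

Put $Z_j=\sum_{i=j}^dz_iz_i^T$, with $Z_{d+1}=0$. Summing the last identity gives $Z_2+w_1w_1^T=\sum_{j=1}^dv_jv_j^T$. Hence

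$$\|Z_2\|\le1,\qquad Z_2v_1=v_1-c^{n-2}w_1. \tag{39}$$

Moreover, $z_i^Tv_j=0$ for $2\le j<i$, and so $Z_jv_j=cz_j$ and $v_j^TZ_jv_j=c^2$. It follows that

$$v_j\text{ is admissible for }Z_j,\qquad Z_j/v_j=Z_{j+1}\qquad(2\le j\le d). \tag{40}$$

The directions repeat the pattern

$$v_2,\dots,v_d,\ \underbrace{v_n,\dots,v_n}_{m-n+1},\ v_1,$$

which has length $m$. Thus (AS.4) holds with $\sigma=1$. We group the iterations into cycles of two periods. In each cycle, $k^*$ denotes the last iteration of the first period that uses $v_n$.

Every index forms a stage by itself, with $G_k=0$. We take $\delta_0=1/L_0$ and $\delta_k=\delta_{k-1}/5$, except that $\delta_{k^*}=c^{n-2}\delta_{k^*-1}/5$ in each cycle. We associate with the cycle the number $\rho=\delta_{k^*-1}/25$, so that $\delta_{k^*+1}=c^{n-2}\rho$.

When $u_k=v_n$, we take $e_k=\delta_kv_n$. All other $e_k$ will lie in the span of $v_1,\dots,v_d$. Hence $E_k=B_k-I$ remains block diagonal, with a leading block $\hat E$ of order $d$. A step along $v_n$ has a residual parallel to $v_n$, which is nonzero because the $\delta_k$ are positive and distinct. Such a step satisfies (3) and leaves $\hat E$ unchanged.

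Suppose that a cycle starts with $\hat E=0$, as the first one does. We define its remaining steps as follows, regarding the $Z_j$ as matrices of order $d$.

(i) Along $v_2,\dots,v_d$ in the first period, take $e_k=-\rho Z_2u_k$. These updates are eliminations on $\hat E+\rho Z_2$, which initially equals $\rho Z_2$. By (40), they satisfy (3) and end with $\hat E=-\rho Z_2$.

(ii) Along $v_1$ in the first period, which is iteration $k^*+1$, take $e_k=c^{n-2}\rho w_1$. By (23) and (39), $r_k/\|s_k\|=\rho v_1$. Thus (3) holds, and $\hat E$ becomes $\rho(v_1v_1^T-Z_2)$.

(iii) Along $v_2,\dots,v_d$ in the second period, take $e_k=0$. These directions are orthogonal to $v_1$, so (40) applies again. The updates satisfy (3) and end with $\hat E=\rho v_1v_1^T$.

(iv) Along $v_1$ in the second period, which is iteration $k^*+m+1$, take $e_k=0$. The residual is a nonzero multiple of $v_1$, and the update restores $\hat E=0$.

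In every case $\|e_k\|\le\delta_k$, so Lemma 8 supplies the function and the iterates. The ratio $2/5$ follows from (37). Just before step (iv), we have $\|B_{k^*+m+1}-I\|\ge\rho$, whereas

$$\varepsilon_{k^*}=\|x_{k^*}\|\le\tfrac43\delta_{k^*}=\tfrac{20}3c^{n-2}\rho.$$

Thus (38) holds for $k=k^*$ in every cycle. □

Theorems 6 and 9 prove (6). The example also applies to the two corollaries in [4]. It has $\varepsilon_k=\|x_k-x_*\|$, and for $m=n$ any $n$ consecutive directions are orthonormal. The constants $c_7$ and $c_8$ of [4, Corollaries 3 and 4] must therefore be at least $c^{2-n}/7$ for this run.

### 4.2. Slowly convergent sequences

We next construct eliminations that exhibit the exponent $\gamma$.

**Lemma 10.** *There is a constant $C_1>0$, depending only on $c$, with the following property. For each $n\ge2$, there are symmetric matrices $T_0,\dots,T_n$ of order $n$ such that*

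$$|v_j^TT_{j-1}v_j|>c\|T_{j-1}v_j\|,\qquad T_j=T_{j-1}/v_j\qquad(1\le j\le n), \tag{41}$$

$$\|T_0\|=1,\qquad\|T_{n-1}\|\ge\max[1,C_1n^\gamma],\qquad T_n=0. \tag{42}$$

**Proof.** Let $\mu\in(0,1)$ and $\lambda=\Lambda(\mu)$, so that $\lambda\mu/c^2=1+\mu-\lambda$. The matrix

$$\begin{pmatrix}0&0\\0&1\end{pmatrix}-\frac{\lambda\mu}{c^2}\begin{pmatrix}c\\\bar c\end{pmatrix}\begin{pmatrix}c&\bar c\end{pmatrix}$$

has trace $\lambda-\mu$ and determinant $-\lambda\mu$, and hence eigenvalues $\lambda$ and $-\mu$. The first coordinate vector is admissible for it, and elimination leaves $\operatorname{diag}(0,1)$.

Consequently, if a symmetric matrix has eigenvalues $\Lambda(\mu)x$ and $-\mu x$ with $x\ne0$, an admissible elimination in the plane of their eigenvectors replaces them by $x$ and $0$. The direction used becomes a null vector, and the other eigenpairs do not change. We call this a *merge*. We call the reverse operation, which replaces $x$ by $\Lambda(\mu)x$ and $-\mu x$ in a list of numbers, a *split*.

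Suppose that $c^2<1/2$. Start from the list $(1)$, and split an entry of largest modulus $n-1$ times, always with the parameter $\mu_*$ of Lemma 1. The sum of the $p$th powers of the moduli remains equal to one. Let $\vartheta=\min[\mu_*,\Lambda(\mu_*)]$, and let $\bar x$ be the largest modulus in the final list. Every entry comes from a parent of modulus at least $\bar x$, and so has modulus at least $\vartheta\bar x$. Hence $n(\vartheta\bar x)^p\le1$. Starting from a matrix with the final list as its spectrum, $n-1$ merges thus multiply the norm by $1/\bar x\ge\vartheta n^\gamma$.

Suppose instead that $c^2\ge1/2$, so that $\gamma=1$. Start from the spectrum $(1,-1,\dots,-1)$. An eigenvalue $x\ge1$ can be merged with $-1$ to give $\nu>x$, provided that

$$x=\nu\Lambda(1/\nu)=\nu-\frac{1-c^2}{c^2+1/\nu}.$$

Such a $\nu$ exists by continuity, and $\nu-x\ge(1-c^2)/2$. Hence $n-1$ merges multiply the norm by at least $(1-c^2)n/2$.

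In either case, the initial spectrum arises from a single number by finitely many splits. Repeat these splits with the same parameters $\mu$, but with $c$ replaced in (10) by a slightly larger $c'<1$. The corresponding merges pass the test with tolerance $c'$, and so pass it strictly with tolerance $c$. By continuity, we may choose $c'$ so that at least half of the growth factor is retained. This factor is also at least one, because splitting reduces moduli.

A final elimination, along the eigenvector of the only remaining nonzero eigenvalue, gives the zero matrix. Each direction lies in the range of the current matrix, while all earlier directions lie in its null space. The $n$ directions are therefore orthonormal. An orthogonal change of variables and a scaling now give (41) and (42). □

**Theorem 11.** *Let $n\ge2$ and $c\in(0,1)$, and let $\{\omega_k\}$ be any positive nonincreasing sequence tending to zero. There is a run of Algorithm 1 on a strongly convex function whose directions cycle through $v_1,\dots,v_n$, and which satisfies (AS.1)–(AS.4) with $L=L_0$, $m=n$ and $\sigma=1$. For this run, $\|x_k-x_*\|\le\omega_k$ for all $k$, and*

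$$\limsup_{k\to\infty}\frac{\|B_k-H(x_*)\|}{\omega_k}\ge\tfrac3{10}C_1n^\gamma. \tag{43}$$

**Proof.** Choose multiples $0=N_0<N_1<\cdots$ of $n$ such that $\omega_{N_1}\le2/L_0$ and $\omega_{N_{i+1}}\le\omega_{N_i}/5$. Put

$$J_i=\{N_i,\dots,N_{i+1}-1\},\qquad\delta_i=\tfrac12\omega_{N_{i+1}},\qquad G_i=\delta_iT_0,$$

and take $e_k=G_iu_k$ for all $k\in J_i$. Lemma 8 applies, and gives $\|x_k\|\le2\delta_i\le\omega_k$ for $k\in J_i$.

During stage $i$, the updates are eliminations on $E_k-G_i$. Write $\delta_{-1}=0$. By induction, this matrix equals $(\delta_{i-1}-\delta_i)T_0$ at the start of the stage. Indeed, if it does, then by Lemma 10 the next $n$ updates satisfy (3) and reduce it to zero. The remaining residuals of the stage vanish, so the stage ends with $E_k=G_i$.

For $i\ge1$ and $k=N_i+n-1$, it follows from (42) that

$$\|E_k\|\ge(\delta_{i-1}-\delta_i)\|T_{n-1}\|-\delta_i\ge\tfrac35\delta_{i-1}\|T_{n-1}\|\ge\tfrac3{10}C_1n^\gamma\omega_k.\qquad\square$$

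For these directions we may take $\kappa=1$ in Theorem 7. The two theorems together give the bounds announced for (7).

### 4.3. Growth along quasi-Newton directions

The preceding examples use the freedom of Step 1. The growth allowed by Corollary 4 also occurs in the classical iteration

$$s_k=-\alpha_kB_k^{-1}\nabla f(x_k), \tag{44}$$

with steplengths as close to one as we wish.

**Theorem 12.** *Let $n\ge2$, $c\in(0,1)$ and $\zeta\in(0,\frac12]$. There are a strongly convex, infinitely differentiable $f$ on $\mathbb R^n$ satisfying (AS.1), and $2n-2$ iterations of the form (44) with $B_0=I$ and $1-\zeta\le\alpha_k<1$, with the following properties. All the matrices are positive definite, (3) holds at each iteration, and*

$$\|B_{2n-2}-I\|\ge(C_1n^\gamma-2)\sup_x\|H(x)-I\|, \tag{45}$$

*where the supremum is positive.*

**Proof.** Let $A=I-\delta T_0$, where $\delta>0$ is small. The constants in the $O$-terms may depend on $n$, $c$ and $\zeta$. We first prescribe vectors $g_k$, which will be the gradients, starting from $g_0=-v_1$. By (44),

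$$r_k=g_{k+1}-(1-\alpha_k)g_k. \tag{46}$$

We shall arrange that, for $0\le j\le n-1$,

$$B_{2j}=A+\delta T_j+O(\delta^2),\qquad g_{2j}/\|g_{2j}\|=-v_{j+1}. \tag{47}$$

This holds for $j=0$. Assume it for some $j\le n-2$, and put $k=2j$.

Take $\alpha_k=1-\zeta$ and $g_{k+1}=g_k+As_k$. Since $B_k=I+O(\delta)$, we have

$$u_k=v_{j+1}+O(\delta),\qquad r_k/\|s_k\|=-\delta T_jv_{j+1}+O(\delta^2).$$

The strict inequality in (41) gives (3) for small $\delta$, and $B_{k+1}=A+\delta T_{j+1}+O(\delta^2)$. By (46), $g_{k+1}=\zeta g_k+O(\delta)\|g_k\|$. The next direction is therefore again $u_{k+1}=v_{j+1}+O(\delta)$.

Now take $\alpha_{k+1}=1-\delta^2$ and $g_{k+2}=-\delta^3\|g_{k+1}\|v_{j+2}$. By (46),

$$r_{k+1}=-\delta^2g_{k+1}+O(\delta^3)\|g_{k+1}\|.$$

This vector makes an angle $O(\delta)$ with $s_{k+1}$. Hence (3) holds and $B_{k+2}-B_{k+1}=O(\delta^2)$, which proves (47) for $j+1$. Moreover, since $T_{j+1}v_{j+1}=0$,

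$$y_{k+1}-As_{k+1}=(B_{k+2}-A)s_{k+1}=O(\delta^2)\|s_{k+1}\|.$$

It remains to construct $f$. Let $N=2n-2$, set $x_N=A^{-1}g_N$, and define the earlier iterates by $x_k=x_{k+1}-s_k$. We have $\|g_{k+1}\|\le(\zeta+O(\delta))\|g_k\|$ for every $k<N$, and therefore

$$\xi_k\overset{\rm def}=g_k-Ax_k=-\sum_{i=k}^{N-1}(y_i-As_i)=O(\delta^2)\|g_k\|.$$

Thus $x_k=g_k+O(\delta)\|g_k\|$, and $0<\|x_{k+1}\|\le\frac23\|x_k\|$ for small $\delta$.

We apply the construction (A.1) of the appendix with centres $x_k$, vectors $\xi_k$, $G_k=0$ and $\tau_k=O(\delta^2)$. It gives a smooth $F$ of compact support with $\nabla F(x_k)=\xi_k$ and $\sup\|\nabla^2F\|=O(\delta^2)$. The function $f(x)=\frac12x^TAx+F(x)$ has the prescribed gradients, and

$$\sup_x\|H(x)-I\|=\delta+O(\delta^2).$$

On the other hand, (42) and (47) give $\|B_N-I\|\ge\delta(C_1n^\gamma-1)-O(\delta^2)$. All the assertions follow for small enough $\delta$. □

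## 5. Conclusion

Under the assumptions of Conn, Gould and Toint, and for fixed $c$, the best constant in their error bound is $c^{-n}$, up to a factor polynomial in the length of the window. The exponential dependence on the window length can thus be removed. The exponential dependence on the dimension cannot, even for orthonormal steps on a strongly convex function. When the error is compared asymptotically with a slowly varying bound on the iterates, the dependence becomes polynomial, and for cyclic coordinate steps its exponent is exactly $\gamma$.

We have not closed the polynomial gap in (6), nor the logarithmic gap between (34) and (43). The examples of Theorems 9 and 11 use prescribed directions, so they leave open whether a particular line search or trust region rule admits a smaller constant in (4). They do show that removing the exponential factor from (4) requires some hypothesis beyond (AS.1)–(AS.4).

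## Appendix: functions with prescribed gradient differences

We use the standard device of adding corrections with disjoint supports to a quadratic; see [8] for a recent use in quasi-Newton theory.

Let $\hat x_0,\hat x_1,\dots$ be finitely or infinitely many nonzero points with $\|\hat x_{i+1}\|\le\frac23\|\hat x_i\|$. Let vectors $\xi_i$ and symmetric matrices $G_i$ satisfy $\|\xi_i\|\le\tau_i\|\hat x_i\|$ and $\|G_i\|\le\tau_i$. Fix an infinitely differentiable function $\varphi$ on $\mathbb R$ that equals one on $(-\infty,1/144]$ and zero on $[1/36,\infty)$. Define

$$F(x)=\sum_i\varphi\left(\frac{\|x-\hat x_i\|^2}{\|\hat x_i\|^2}\right)\Big(\xi_i^T(x-\hat x_i)+\tfrac12(x-\hat x_i)^TG_i(x-\hat x_i)\Big). \tag{A.1}$$

The $i$th term is supported in the ball with centre $\hat x_i$ and radius $\|\hat x_i\|/6$. These balls are disjoint, because $\frac76\cdot\frac23<\frac56$. Hence

$$\nabla F(x)=\xi_i+G_i(x-\hat x_i)\qquad\text{if }\|x-\hat x_i\|\le\|\hat x_i\|/12. \tag{A.2}$$

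The first three derivatives of $x\mapsto\varphi(\|x\|^2)$, regarded as multilinear forms, have norms bounded independently of $n$. The product rule therefore gives an absolute constant $C_0$ such that, on the $i$th ball,

$$\|\nabla^jF(x)\|\le C_0\tau_i\|\hat x_i\|^{2-j}\qquad(j=0,1,2,3). \tag{A.3}$$

**Proof of Lemma 8.** Let $L_0=3C_0$. Give the last step of stage $J_i$ the length $t_k=\delta_i$. Give the other steps of that stage positive lengths $t_k$ whose sum is at most $\delta_i/20$. Set

$$x_k=-\sum_{j\ge k}t_ju_j,\qquad\tilde\xi_k=-\sum_{j\ge k}t_je_j.$$

For $k\in J_i$, the first sum has one term of length $\delta_i$. Its other terms have total length at most

$$\Big(\frac1{20}+\frac{21}{20}\cdot\frac14\Big)\delta_i<\frac{\delta_i}3.$$

This proves the bounds on $\|x_k\|$ in (37), and also shows that $\|\tilde\xi_k\|\le\frac43\delta_i^2$.

Let $\hat x_i$ and $\xi_i$ be the values of $x_k$ and $\tilde\xi_k$ at the last index of $J_i$. The conditions for (A.1) then hold with $\tau_i=2\delta_i\le3\|\hat x_i\|$. Put $f(x)=\frac12\|x\|^2+F(x)$.

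For $k\in J_i$, we have $\|x_k-\hat x_i\|\le\delta_i/20\le\|\hat x_i\|/12$. Since $e_j=G_iu_j$ before the last index of the stage, (A.2) gives $\nabla F(x_k)=\tilde\xi_k$. Therefore $y_k=s_k+t_ke_k$, which completes (37).

By (A.3), $\nabla^jF(x)=O(\|x\|^{3-j})$ for $x\ne0$ and $j\le3$. Thus $F$ is twice continuously differentiable everywhere, and its gradient and Hessian vanish at the origin. Away from the origin, its third derivative is bounded by $3C_0$, so (AS.1) holds with $L=L_0$. Finally, $\|H(x)-I\|\le2C_0\delta_0\le\frac23$ for all $x$. Hence $f$ is strongly convex, and its minimizer is the origin. □
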